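# The matrix–vector complexity of the implicit trust-region eigensolver

Claude

*Autonomous unpublished manuscript*

We determine how many matrix–vector products the implicit Riemannian trust-region method of Baker, Absil and Gallivan needs to compute the leftmost eigenvector of a symmetric matrix. The analysis is for one vector, no preconditioner and exact arithmetic. With the published inner stopping rule, of exponent $\theta$, the worst-case cost on matrices of spectral width at most $1$ and gap at least $\gamma$ is of order $\gamma^{-2(1+\theta)/3}$, for fixed small accuracy and starting angle bounded away from $\pi/2$. The Lanczos method needs order $\gamma^{-1/2}$. We then replace the stopping rule by a one-line test derived from the trust region. For trust-region parameter $\rho'\in[4/5,1)$ and every start not orthogonal to the leftmost eigenspace, the resulting method satisfies the gap-free and gap-dependent Lanczos bounds up to a constant factor. Moreover, for every compact set to the right of the leftmost eigenvalue that contains the rest of the spectrum, its worst-case convergence factor per product equals that of unrestarted Lanczos. The method stores five vectors and uses no spectral information.

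*Keywords:* optimization on manifolds, trust-region methods, Jacobi–Davidson method, Lanczos method, symmetric eigenvalue problem, complexity

## 1. Introduction

Newton-type eigensolvers, such as the Jacobi–Davidson method of Sleijpen and van der Vorst (1996), improve an approximate eigenvector by solving a linear correction equation inexactly. With conjugate gradients (CG) as the inner solver, they need very little memory. They also discard their Krylov space at every outer step, so their efficiency depends on when the inner iteration is stopped. Stopping early loses the acceleration of CG, and stopping late spends products on an obsolete equation. The natural question is whether some stopping rule makes the whole computation as fast as the unrestarted Lanczos method.

Near the solution, much is known. Notay (2002) showed that once the Rayleigh quotient is close to the smallest eigenvalue, the correction equation is positive definite and the eigenproblem costs only moderately more than a linear system. Stathopoulos (2007) developed stopping rules whose observed performance is nearly optimal. The quasi-optimality theorem of Wu et al. (2019) and the accelerated rates of Alimisis et al. (2024) and Shao et al. (2024), for related methods, also require a good start.

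Less is known far from the solution, where the correction equation is indefinite. Aishima (2015) proved qualitative global convergence results for restarted Lanczos and Jacobi–Davidson methods. The inexact trust-region method of Goyens and Royer (2024) calls a separate minimum-eigenvalue oracle. The parameter-free global method of Lu et al. (2026) has the unaccelerated rate. The storage of Lanczos itself can be reduced by a second pass or by compression (Casulli et al., 2026), but this does not settle the question for Newton-type iterations.

The implicit Riemannian trust-region (IRTR) method of Baker et al. (2008), which builds on Absil et al. (2007), is well suited to this question. Its trust region consists of the steps that realize a fraction $\rho'$ of the predicted decrease. For the Rayleigh quotient, this is a ball whose radius depends on neither the matrix nor the iterate. Baker et al. proved global convergence to stationarity and superlinear convergence of the outer iteration, and they reported good timings. They did not bound the number of inner iterations.

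This paper gives such bounds for the standard eigenproblem, with one vector, no preconditioner and exact arithmetic. Let $L$ be the width of the spectrum, $\Gamma$ the gap above the smallest eigenvalue $\lambda_1$, and $c_0>0$ the cosine of the starting angle. We introduce an inner stopping rule without tolerances, the *slope test*. For $\rho'\in[4/5,1)$, IRTR with this test reaches eigenvalue error $\varepsilon$, respectively eigenvector error $\varepsilon$, within

$$
O\Big(\sqrt{L/\varepsilon}\,\log\frac2{c_0}\Big),\qquad\text{respectively}\qquad O\Big(\sqrt{L/\Gamma}\,\log\frac2{\varepsilon c_0}\Big)
$$

products. These are the orders of the Lanczos bounds (Kuczyński and Woźniakowski, 1992; Parlett, 1998), with no additional logarithm. The bounds also adapt to the shape of the spectrum. For any compact $\Sigma\subset(\lambda_1,\infty)$ containing the unwanted eigenvalues, the method attains the optimal Krylov convergence factor of $\Sigma$, uniformly in the dimension and the starting vector.

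The change of stopping rule is necessary. With the published rule, the exact worst-case exponent of the inverse gap is $2(1+\theta)/3$. For $\theta=1$, the choice that gives quadratic outer convergence, this is worse than the shifted power method.

Section 2 states the algorithm. Section 3 constructs a Lyapunov function that accounts for every inner iteration and derives the complexity bounds. Section 4 applies the analysis to the comparison with Lanczos and to the published rule.

## 2. Implicit Riemannian Trust-Region Eigensolver

Let $A$ be a real symmetric $n\times n$ matrix, not a multiple of the identity, with distinct eigenvalues $\lambda_1<\lambda_2<\dots<\lambda_{\max}$. Put

$$
L=\lambda_{\max}-\lambda_1,\qquad \Gamma=\lambda_2-\lambda_1,\qquad \Sigma_A=\operatorname{spec}A\setminus\{\lambda_1\}.
$$

The objective is $f(x)=x^\top Ax/x^\top x$. For a unit vector $x$, let $\varphi$ be its angle to the eigenspace of $\lambda_1$, and write

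$$
\mu=f(x),\quad s=\mu-\lambda_1,\quad c=\cos\varphi,\quad g=(A-\mu)x,\quad H=(I-xx^\top)(A-\mu)\big|_{x^\perp}.
$$

The Riemannian gradient and Hessian are $2g$ and $2H$. For $\eta\perp x$, the Newton model predicts the decrease

$$
\delta(\eta)=-2g^\top\eta-\eta^\top H\eta=-(x+\eta)^\top(A-\mu)(x+\eta).
$$

Consequently

$$
f(x)-f(x+\eta)=\frac{\delta(\eta)}{1+\|\eta\|^2},\tag{2.1}
$$

which is equation (4.16) of Baker et al. (2008). The implicit trust region with parameter $\rho'\in(0,1)$ is therefore the ball of radius $\Delta=\sqrt{1/\rho'-1}$. The model is minimized by the truncated CG method of Steihaug (1983) and Toint (1981).

ALGORITHM 2.1 **Input:** unit vector $x_0$, parameter $\rho'$, and a stopping test.

For $k=0,1,\dots$, put $x=x_k$. Stop if $g=0$. Otherwise:

1. Set $\eta^0=0$, $r_0=g$, $d_0=-g$, $t_0=0$.
2. For $j=0,1,\dots$:
   - *Check stopping test.* If it holds, set $\eta=\eta^j$ and go to 3.
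   - *Form product.* Compute $Hd_j$. If $d_j^\top Hd_j>0$, set $\alpha_j=\|r_j\|^2/d_j^\top Hd_j$.
   - *Check trust region.* If $d_j^\top Hd_j\le0$ or $\|\eta^j+\alpha_jd_j\|>\Delta$, set $\eta=\eta^j+\alpha d_j$ with $\alpha\ge0$ and $\|\eta\|=\Delta$, and go to 3.
   - *Take full step.* Set
   $$\eta^{j+1}=\eta^j+\alpha_jd_j,\qquad r_{j+1}=r_j+\alpha_jHd_j,$$
   $$t_{j+1}=t_j+\alpha_j\|r_j\|^2,\qquad d_{j+1}=-r_{j+1}+\frac{\|r_{j+1}\|^2}{\|r_j\|^2}d_j.$$
3. Set $x_{k+1}=(x+\eta)/\|x+\eta\|$.

Baker et al. use the **residual test**

$$
\|r_j\|\le\|g\|\min\{\kappa,(2\|g\|)^\theta\},\qquad \kappa\in(0,1),\ \theta\ge0.\tag{2.2}
$$

We propose the **slope test**

$$
\Delta\|r_j\|^2\le t_j\|d_j\|.\tag{2.3}
$$

Both tests fail at $j=0$ and hold when $r_j=0$.

To interpret (2.3), note that $t_j=-g^\top\eta^j=\delta(\eta^j)$, and that $-g^\top\eta$ increases along $d_j$ with slope $\|r_j\|^2/\|d_j\|$. The iteration stops when moving a whole radius at this slope would gain no more than has already been gained. The slope is also the smallest residual norm attainable in the current Krylov space. Monitoring such a smoothed residual is in the spirit of Stathopoulos (2007).

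REMARK 2.1 With $r=g+H\eta$ and $T=-g^\top\eta$,

$$
(A-\mu)(x+\eta)=r-Tx.\tag{2.4}
$$

Thus the next $\mu$ and $g$ require no new product, and it suffices to store $x,\eta^j,r_j,d_j,Hd_j$. We write $J_k\ge1$ for the number of products in outer iteration $k$, and $N_k=J_0+\dots+J_{k-1}$. The single product $Ax_0$ is not counted.

## 3. Convergence Analysis

The subscript $k$ on $s,c,\varphi,g$ refers to $x_k$. When a single outer iteration is discussed, we omit $k$ and mark quantities at the next iterate by $+$. Unless stated otherwise, $C$ denotes a positive constant that depends only on $\rho'$ and may change between occurrences.

We assume $c_0>0$. Let $v$ be the normalized projection of $x_0$ on the eigenspace of $\lambda_1$. Every vector generated is a polynomial in $A$ applied to $x_0$. We may therefore discard the part of that eigenspace orthogonal to $v$ and assume that $\lambda_1$ is simple. Then

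$$
\Gamma\sin^2\varphi\le s\le L\sin^2\varphi,\qquad sc\le\|g\|\le L,\qquad \max\{-s,\Gamma-2s\}\preceq H\preceq L.\tag{3.1}
$$

For the bound $\Gamma-2s$, observe that a unit vector $z\perp x$ has $|v^\top z|\le\sin\varphi$, so $z^\top(A-\lambda_1)z\ge\Gamma-s$.

### 3.1 *Global Convergence*

This subsection applies to both tests and to every $\rho'\in(0,1)$. Consider an outer iteration with $J$ products, and define $r$ and $T$ as in Remark 2.1. Put $t_J=T$ and

$$
w_i=\|r_i\|^{-2},\qquad W_j=\sum_{i\le j}w_i,\qquad W=W_{J-1},\qquad \ell_i=t_{i+1}-t_i.
$$

We use the standard CG identities of Hestenes and Stiefel (1952). The vectors $x,r_0,\dots,r_{J-1}$ are nonzero and orthogonal, the directions are $H$-conjugate, and

$$
d_j=-\|r_j\|^2\sum_{i\le j}w_ir_i,\qquad \|d_j\|=\|r_j\|^2\sqrt{W_j}.\tag{3.2}
$$

LEMMA 3.1 (CG PATH) The polygonal path through $\eta^0,\dots,\eta^{J-1},\eta$ is

$$
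\eta(t)=-\sum_{i<J}w_i(t-t_i)_+\,r_i,\qquad 0\le t\le T.
$$

Its increments $\zeta_i=\eta(t_{i+1})-\eta(t_i)$ satisfy

$$
-g^\top\zeta_i=\ell_i,\qquad \|\zeta_i\|=\ell_i\sqrt{W_i},\qquad \zeta_i^\top H\zeta_i\le\ell_i,
$$

and $\ell_i\ge\|r_i\|^2/L$ for every full step. Moreover,

$$
-g^\top\eta(t)=t,\qquad \eta(t)^\top H\eta(t)\le t,\qquad s_+\le s-\frac{T}{1+\|\eta\|^2}\le s-\rho'T.\tag{3.3}
$$

*Proof.* The formula for the path and the equalities follow from (3.2). Every step length $\alpha$ used along $d_i$ satisfies $\alpha\,d_i^\top Hd_i\le\|r_i\|^2$, which gives $\zeta_i^\top H\zeta_i\le\ell_i$. The same holds for an initial part of a step, so conjugacy gives $\eta(t)^\top H\eta(t)\le t$. Hence $\delta(\eta)\ge T$, and (2.1) completes (3.3). Finally, conjugacy gives $d_i^\top Hd_i\le r_i^\top Hr_i\le L\|r_i\|^2$, so $\alpha_i\ge1/L$ for a full step. □

Define polynomials recursively by

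$$
p_t(\lambda)=1-\sum_{i<J}w_i(t-t_i)_+\pi_i(\lambda),\qquad \pi_i(\lambda)=(\lambda-\mu)p_{t_i}(\lambda)+t_i.\tag{3.4}
$$

Applying (2.4) to each $\eta^i$ shows that $x+\eta(t)=p_t(A)x$ and $r_i=\pi_i(A)x$. This is the classical representation of a three-term recurrence by a Stieltjes string, with masses $w_i$ at the positions $t_i$. Put

$$
P(t)=p_t(\lambda_1),\qquad u_i=-\pi_i(\lambda_1)=sP(t_i)-t_i,\qquad Z(t)=\sum_{i<J}w_i(t-t_i)_+,
$$

and abbreviate $P=P(T)$, $Z=Z(T)$.

LEMMA 3.2 (POSITIVITY) We have $\pi_i(\lambda)\le0$ for $\lambda\le\lambda_1$ and $i<J$. For every real $\lambda$ and every polynomial $\psi$ of degree at most $j\le J$,

$$
\psi(\lambda)^2\le\Big(1+\sum_{i<j}w_i\pi_i(\lambda)^2\Big)\|\psi(A)x\|^2.\tag{3.5}
$$

The function $P(t)=1+\sum_iw_iu_i(t-t_i)_+$ is nondecreasing and at least $1$, and

$$
c_+=\frac{Pc}{\sqrt{1+\|\eta\|^2}},\qquad P\ge1+\|\eta\|^2-(T-s)Z.\tag{3.6}
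$$

For $t\le\min\{T,s/2\}$,

$$
Z(t)\le\frac{2(P-1)}s,\qquad \|\eta(t)\|^2\le\frac{2t(P-1)}s.\tag{3.7}
$$

*Proof.* By (3.4), $\pi_i$ has degree $i+1$ and leading coefficient of sign $(-1)^i$. The polynomials $1,\sqrt{w_0}\,\pi_0,\dots,\sqrt{w_{J-1}}\,\pi_{J-1}$ are orthonormal for the spectral measure of $x$. Their zeros therefore lie in $[\lambda_1,\lambda_{\max}]$ (Szegő, 1975), which gives the sign. Expansion in this basis and Cauchy–Schwarz give (3.5), the usual Christoffel inequality.

In particular $u_i\ge0$. Hence $P(t)$ is nondecreasing, $P(t)\ge1$, and $u_i\ge s-t_i$. The first part of (3.6) follows from $v^\top(x+\eta)=Pc$. For the second, write $s-t_i=(T-t_i)-(T-s)$ and use $\|\eta\|^2=\sum_iw_i(T-t_i)^2$. Finally, $u_i\ge s/2$ when $t_i\le s/2$, and $\|\eta(t)\|^2\le tZ(t)$. These give (3.7). □

THEOREM 3.1 (GLOBAL CONVERGENCE) With either test and any $\rho'\in(0,1)$, the iterates of Algorithm 2.1 reach or converge to $v$ whenever $c_0>0$.

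*Proof.* By (3.6), $v^\top x_k>0$ for every $k$. By (3.1), the algorithm can stop only at $v$. Suppose it does not stop. The first inner step gives $T\ge\min\{\|g\|^2/L,\Delta\|g\|\}$, so (3.3) implies $g_k\to0$.

If $T>s$ in infinitely many iterations, then $s_k\to0$ by (3.3). Otherwise $c_k$ is eventually nondecreasing by (3.6), and $s_k\le\|g_k\|/c_k\to0$. In both cases $\varphi_k\to0$. □

Starts with $c_0=0$ remain orthogonal to the leftmost eigenspace, so this identifies the basin of attraction exactly. To count products, we also need to bound the polynomials to the left of the spectrum.

LEMMA 3.3 Put $Q=P^4$ if $T\le s/2$, and $Q=\exp(2sWT)$ otherwise. For $\deg\psi\le J$,

$$
\psi(\lambda_1-s)^2\le(1+4s^2WQ^2)\,\|\psi(A)x\|^2.\tag{3.8}
$$

*Proof.* For $j<J$, define

$$
R_j(\sigma)=1+\sigma\sum_{i<j}w_i(t_j-t_i)R_i(\sigma).
$$

Then $r_j=R_j(-H)g$, so $R_j(-\,\cdot)$ is the CG residual polynomial. Its zeros $b_1,\dots,b_j$ are the Ritz values of $H$ on $\operatorname{span}\{d_0,\dots,d_{j-1}\}$, and they are positive. Thus $R_j(\sigma)=\prod_l(1+\sigma/b_l)$, and

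$$
R_j(2s)\le R_j(s/2)^4,\qquad R_j(2s)\le\exp\big(2sR_j'(0)\big)\le\exp(2sWT).
$$

By (3.4), the numbers $a_j=p_{t_j}(\mu-\sigma)$ satisfy

$$
a_j=1+\sum_{i<j}w_i(t_j-t_i)(\sigma a_i-t_i).
$$

For $\sigma=2s$, induction gives $a_j\le R_j(2s)$. Hence $0\le-\pi_j(\lambda_1-s)\le2sR_j(2s)$.

For $\sigma=s$ and $T\le s/2$, we have $a_i=P(t_i)\ge1$ and $sa_i-t_i\ge sa_i/2$. Induction then gives $R_j(s/2)\le P(t_j)\le P$.

Therefore $R_j(2s)\le Q$ in both cases, and (3.5) gives the result. □

### 3.2 *Global Complexity*

We measure the difficulty of a spectrum by a polynomial degree.

DEFINITION 3.1 (HALVING DEGREE) For a nonempty compact set $\Sigma\subset\mathbb R$ and $z<\min\Sigma$, let $\mathcal D(\Sigma,z)$ be the least degree of a polynomial $q$ with $q(z)=1$ and $|q|\le\frac12$ on $\Sigma$. Put

$$
D(\varepsilon)=\mathcal D(\operatorname{spec}A,\lambda_1-\varepsilon),\qquad D_*=\mathcal D(\Sigma_A,\lambda_1).
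$$

The Chebyshev polynomial of degree $j$ is at least $1+j^2y$ at $1+y$, for $y\ge0$. Hence

$$
D(\varepsilon)\le1+\sqrt{L/\varepsilon},\qquad D_*\le1+\sqrt{L/\Gamma}.\tag{3.9}
$$

LEMMA 3.4 Let $\sigma_0=\min\Sigma>z$.

(i) A polynomial with $q(z)=1$ can be replaced by one with all zeros in $[\sigma_0,\infty)$, keeping $q(z)=1$ and increasing neither its degree nor its modulus on $\Sigma$.

(ii) $\mathcal D(\Sigma,z)$ is nondecreasing in $z$.

(iii) For each integer $l\ge0$, there is a polynomial $\chi_l$ of degree less than $(l+1)\mathcal D(\Sigma,z)$ such that

$$
\chi_l(z)=1,\qquad |\chi_l(\lambda)|\le3\cdot2^{-l}\,\frac{\sigma_0-z}{\lambda-z}\quad(\lambda\in\Sigma).
$$

*Proof.* Write $q$ as a product of factors $1-(\lambda-z)u$ with $u\in\mathbb C$. Replace each $u$ by its nearest point in $[0,1/(\sigma_0-z)]$. This interval contains $1/(\lambda-z)$ for every $\lambda\in\Sigma$, so no factor increases in modulus there. This proves (i).

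Now let $q$ attain $\mathcal D(\Sigma,z)$, with zeros as in (i). It is positive, decreasing and convex on $(-\infty,\sigma_0)$. Renormalizing it at a point to the left of $z$ proves (ii). Convexity gives $b=-q'(z)\ge1/(2(\sigma_0-z))$. The polynomial $\chi_l=q^l(1-q)/(b(\lambda-z))$ then satisfies (iii). □

**From here to the end of Section 4.1, Algorithm 2.1 uses the slope test with $\rho'\in[4/5,1)$.** Thus $\Delta\le\frac12$. The next lemma shows that the test stops neither too late nor too early.

LEMMA 3.5 (SLOPE TEST) We have

$$
T\sqrt W\le2\Delta\le1,\qquad c_+\ge c.\tag{3.10}
$$

There is a convex combination $\bar\eta$ of $\eta^0,\dots,\eta^{J-1},\eta$ such that, with $\zeta=\eta-\bar\eta$,

$$
\|g+H\bar\eta\|\le\frac T\Delta,\qquad |g^\top\zeta|\le T,\qquad \zeta^\top H\zeta\le\frac{ZT^2}{\Delta^2},\qquad \|\zeta\|\le\frac{ZT}\Delta.\tag{3.11}
$$

*Proof.* By (3.2), the test reads $t_j\sqrt{W_j}\ge\Delta$ when $r_j\ne0$. It failed at $j=J-1$, so $t_{J-1}\sqrt W<\Delta$. Also $(T-t_{J-1})\sqrt W\le\|\eta\|\le\Delta$. Adding gives the first inequality in (3.10).

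If $T\le s$, then $c_+\ge c$ by (3.6). If $T>s$, then (3.3) and $s_+\ge0$ give $T-s\le s\|\eta\|^2$. Since $Z\le\sqrt W\|\eta\|$,

$$
(T-s)Z\le T\sqrt W\|\eta\|^3\le2\Delta^2\|\eta\|^2\le\tfrac12\|\eta\|^2.
$$

Hence $P\ge1+\frac12\|\eta\|^2\ge\sqrt{1+\|\eta\|^2}$, and again $c_+\ge c$.

For (3.11), we use the minimal-residual average of the CG iterates (Zhou and Walker, 1994). If $r=0$, take $\bar\eta=\eta$. Otherwise let $j=J$ if the loop ended by the test, and $j=J-1$ if it ended by the trust-region check. In both cases $W_jT^2\ge\Delta^2$. In the second case this follows from $\Delta^2=\|\eta\|^2\le WT^2$. Put

$$
\bar\eta=W_j^{-1}\sum_{i\le j}w_i\eta^i.
$$

Orthogonality of the residuals gives $\|g+H\bar\eta\|=W_j^{-1/2}$. Furthermore,

$$
\zeta=\sum_{i<J}\frac{W_i}{W_j}\zeta_i,\qquad \sum_{i<J}W_i\ell_i=Z.
$$

Since $W_i\le W_j$, Lemma 3.1 gives $|g^\top\zeta|\le T$, $\zeta^\top H\zeta\le Z/W_j$ and $\|\zeta\|\le Z/\sqrt{W_j}$. □

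An outer step can greatly increase $\|g\|$, so we measure the gradient in a weaker norm. For $s>0$, define

$$
S=A-\lambda_1+s,\qquad h=\frac{g^\top S^{-1}g}{s},
$$

and put $h=1$ when $s=0$. Then

$$
c^2\le h\le2.\tag{3.12}
$$

The lower bound is the contribution of $v$. For the upper bound, use $g=(S-2s)x$, $x^\top Sx=2s$ and $S\succeq s$ to obtain $g^\top S^{-1}g=-2s+4s^2x^\top S^{-1}x\le2s$.

LEMMA 3.6 With $\xi=\min\{T/s,\frac12\}$,

$$
\text{(a)}\ \ \xi\le4Ph,\qquad \text{(b)}\ \ h_+\le CP^2\xi^2,\qquad \text{(c)}\ \ 4^{J/D(s)}\le\frac{CP^8h}{\xi^2}.
$$

If $T>s/2$, then also $J\le CD(s)$.

*Proof.* For $z\perp x$, we have $\|z\|_S^2=z^\top Hz+2s\|z\|^2$.

(a) At $t=\xi s$, Cauchy–Schwarz, (3.3) and (3.7) give

$$
t^2=(g^\top\eta(t))^2\le sh\,\|\eta(t)\|_S^2\le sh\,\big(t+4t(P-1)\big)\le4shtP.
$$

(b) If $T>s/2$, the claim follows from $h_+\le2$. Suppose $T\le s/2$. By (2.1), (3.1) and (3.7),

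$$
s-s_+\le\delta(\eta)\le2T+s\|\eta\|^2\le2PT.
$$

If $s_+<s/2$, this gives $P\xi>\frac14$, and $h_+\le2$ again suffices.

Now suppose $s_+\ge s/2$. Then $S_+\succeq S/2$, so $h_+\le4\|g_+\|_{S^{-1}}^2/s$. With $\bar\eta$ and $\zeta$ from Lemma 3.5, equation (2.4) yields

$$
\|x+\eta\|\,g_+=(g+H\bar\eta)+(A-\mu)\zeta-(T+g^\top\zeta)x+(s-s_+)(x+\eta).
$$

Since $-S\preceq A-\mu\preceq S$ and these matrices commute, $\|(A-\mu)\zeta\|_{S^{-1}}\le\|\zeta\|_S$. By (3.7) and (3.11),

$$
\|\zeta\|_S^2\le(Z+2sZ^2)\frac{T^2}{\Delta^2}\le\frac{10P^2T^2}{s\Delta^2}.
$$

The other three terms have Euclidean norm at most $CPT$. As $S\succeq s$, we obtain $\|g_+\|_{S^{-1}}\le CPT/\sqrt s$, which proves (b).

(c) If $J<D(s)$, the claim follows from (a), since $h/\xi^2\ge1/(2P)$. Otherwise let $l=\lfloor J/D(s)\rfloor-1$. Take $\chi_l$ from Lemma 3.4 for $\Sigma=\operatorname{spec}A$ and $z=\lambda_1-s$, and put $\psi=(\lambda-\mu)\chi_l$. Then $\deg\psi\le J$, $\psi(z)=-2s$, and

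$$
\|\psi(A)x\|\le3\cdot2^{-l}s\,\|S^{-1}g\|\le3\cdot2^{-l}s\sqrt h.
$$

By (3.10), $s^2W\le\xi^{-2}$. Lemma 3.3 therefore gives

$$
4^{J/D(s)}\le CQ^2h/\xi^2.
$$

If $T\le s/2$, then $Q=P^4$. If $T>s/2$, then $Q\le\exp(4WT^2)\le\exp4$ and $\xi=\frac12$. This proves (c) and the last assertion. □

These three estimates combine into a single decreasing quantity.

THEOREM 3.2 (LYAPUNOV FUNCTION) For every $\Omega\ge2$, there is $a>0$, depending only on $\rho'$ and $\Omega$, such that $\Phi=s^ah/c^7$ satisfies

$$
\Phi_+\le\Omega^{-1}\,2^{-J/D(s)}\,\Phi
$$

in every outer iteration with the slope test and $\rho'\in[4/5,1)$. Moreover, $J\le CD(s)\log(2/c)$.

*Proof.* Combining (b) with (a) and with (c) gives, respectively,

$$
h_+\le CP^3\xi h,\qquad h_+\le CP^{10}4^{-J/D(s)}h.\tag{3.13}
$$

Take the geometric mean and use $1\le P\le2c_+/c$:

$$
\frac{h_+}{c_+^7}\le C\sqrt\xi\;2^{-J/D(s)}\,\frac h{c^7}.
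$$

By (3.3), $s_+\le s\exp(-\rho'\xi)$. It suffices to choose $a$ so large that $C\sqrt\xi\exp(-a\rho'\xi)\le1/\Omega$ for all $\xi>0$.

Finally, $h\le2$, $h_+\ge c_+^2\ge c^2$ and $P\le2/c$. The second inequality in (3.13) then gives $4^{J/D(s)}\le Cc^{-12}$. □

THEOREM 3.3 (GAP-FREE COMPLEXITY) Consider Algorithm 2.1 with the slope test, $\rho'\in[4/5,1)$ and $c_0>0$. For $0<\varepsilon<s_0$, let $K$ be the first index with $f(x_K)-\lambda_1\le\varepsilon$. Then

$$
K\le C\log\frac{2s_0}{\varepsilon c_0},\qquad N_K\le CD(\varepsilon)\log\frac{2s_0}{\varepsilon c_0},\qquad N_K\le C\sqrt{\frac L\varepsilon}\,\log\frac2{c_0}.
$$

*Proof.* Take $\Omega=2$. By (3.12), $s^a\le\Phi\le2s^ac^{-7}$. For $k<K$, we have $s_k>\varepsilon$ and $D(s_k)\le D(\varepsilon)$. Theorem 3.2 gives

$$
K-1+\frac{N_{K-1}}{D(\varepsilon)}\le\log_2\frac{2s_0^a}{\varepsilon^ac_0^7},\qquad J_{K-1}\le CD(\varepsilon)\log\frac2{c_0}.
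$$

This proves the first two bounds.

For the third, group the iterations according to the integer $i\ge0$ with $2^i\varepsilon<s_k\le2^{i+1}\varepsilon$. Apply the second bound from the first iterate of a nonempty group, with accuracy $2^i\varepsilon$. Since $c_k\ge c_0$ and $2^i\varepsilon<L$, (3.9) shows that the group costs at most $C\sqrt{L/(2^i\varepsilon)}\log(2/c_0)$ products. Sum over $i$. □

### 3.3 *Local Convergence*

Put $s_*=\Delta^4\Gamma/81$. Below this level the eigenvalue error converges quadratically.

LEMMA 3.7 If $0<s\le s_*$, then

$$
s_+\le\frac{9s^2}{\Delta^2\Gamma}\le\Gamma\Big(\frac s\Gamma\Big)^{3/2},\qquad J\le CD_*\log\frac\Gamma s.\tag{3.14}
$$

Moreover, every polynomial $\chi$ of degree less than $J$ satisfies

$$
s\,\chi(\mu)^2\le2\max_{\lambda\in\Sigma_A}(\lambda-\lambda_1)\chi(\lambda)^2.\tag{3.15}
$$

*Proof.* Here $H\succeq\Gamma/2$. By (3.3), $T\le2s$ and $\|\eta\|^2\le4s/\Gamma<\Delta^2$. The loop therefore ends by the test, and $\eta$ maximizes $\delta$ over a Krylov space containing $\bar\eta$. The maximum $\delta^*$ over all of $x^\perp$ is at least $\delta(v/c-x)=s/c^2\ge s$. With $\bar r=g+H\bar\eta$, (3.11) gives

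$$
\delta(\eta)\ge\delta(\bar\eta)=\delta^*-\bar r^\top H^{-1}\bar r\ge s-\frac{8s^2}{\Delta^2\Gamma}.
$$

By (2.1), $s_+\le s(1+\|\eta\|^2)-\delta(\eta)$. Since $4\le\Delta^{-2}$, this proves the first part of (3.14).

Next apply (3.5) at $\lambda=\mu$ to $\psi=(\lambda-\lambda_1)\chi$. We have $\pi_i(\mu)=t_i$ and $1+\sum_iw_it_i^2\le1+WT^2\le2$. Also

$$
\|\psi(A)x\|^2\le s\max_{\lambda\in\Sigma_A}(\lambda-\lambda_1)\chi(\lambda)^2.
$$

This proves (3.15).

Finally, let $q$ attain $D_*$ and define the polynomial

$$
\tilde q(\lambda)=q(\lambda)+\frac s{\lambda-\lambda_1}\big(1-q(\lambda)\big).
$$

It equals $1$ at $\mu$ and has modulus at most $5/8$ on $\Sigma_A$. Its square shows that $\mathcal D(\Sigma_A,\mu)\le2D_*$. If $J\ge2D_*$, put $l=\lfloor J/(2D_*)\rfloor-1$ and take $\chi_l$ from Lemma 3.4 for $(\Sigma_A,\mu)$. On $\Sigma_A$, it satisfies $|\chi_l(\lambda)|\le3\cdot2^{-l}\Gamma/(\lambda-\lambda_1)$. Then (3.15) gives $s\le18\cdot4^{-l}\Gamma$, and the bound on $J$ follows. □

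THEOREM 3.4 (GAP-DEPENDENT COMPLEXITY) Consider Algorithm 2.1 with the slope test, $\rho'\in[4/5,1)$ and $c_0>0$. For $\varepsilon\in(0,1)$, it reaches $\sin\varphi_k\le\varepsilon$ within

$$
C\min\Big\{\sqrt{\frac L\Gamma}\,\log\frac2{\varepsilon c_0},\ \ D_*\log\frac{2L}{\Gamma\varepsilon c_0}\Big\}
$$

products.

*Proof.* We first show that $D(s_*)\le CD_*$. For $z=\lambda_1-s_*$, we have $\mathcal D(\Sigma_A,z)\le D_*$. With the corresponding $\chi_l$, the polynomial $(\lambda_1-\lambda)\chi_l(\lambda)/s_*$ equals $1$ at $z$ and vanishes at $\lambda_1$. On $\Sigma_A$ it is bounded in modulus by $3\cdot2^{-l}(1+\Gamma/s_*)$, which is at most $\frac12$ for some $l\le C$.

Theorem 3.3 now shows that the level $s_*$ is reached within the stated cost. By (3.1), it remains to count the iterations with $\Gamma\varepsilon^2<s_k\le s_*$. In these, $\log(\Gamma/s_k)$ is less than $2\log(1/\varepsilon)$ and grows by a factor of at least $3/2$ per iteration. By (3.14), they cost at most $CD_*\log(1/\varepsilon)$ in total. Finally, use (3.9). □

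## 4. Applications

### 4.1 *Comparison with the Lanczos Method*

We first compare the two methods on the same matrix and starting vector.

COROLLARY 4.1 Suppose that the projection of $x_0$ on every eigenspace of $A$ has norm at least $\nu$, and let $0<\varepsilon\le\nu/3$. If $\operatorname{span}\{x_0,Ax_0,\dots,A^Mx_0\}$ contains a unit vector with $\sin\varphi\le\varepsilon$, then Algorithm 2.1 with the slope test and $\rho'\in[4/5,1)$ reaches this accuracy within

$$
CM\log\frac{2L}{\Gamma\varepsilon}
$$

products.

*Proof.* Write that vector as $p(A)x_0$. For each $\lambda\in\Sigma_A$, its angle satisfies

$$
\nu\,|p(\lambda)/p(\lambda_1)|\le\tan\varphi\le\nu/2.
$$

Hence $D_*\le M$. Apply Theorem 3.4 with $c_0\ge\varepsilon$. □

For a uniformly random unit vector, the hypothesis on the projections holds with probability at least $1-\nu n^{3/2}$.

We now show that the worst-case convergence factor suffers no loss. Fix $\lambda_1$ and a nonempty compact set $\Sigma\subset(\lambda_1,\infty)$, and define

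$$
E_j=\min_{\deg q\le j,\ q(\lambda_1)=1}\ \max_\Sigma|q|,\qquad \tau_\Sigma=\lim_{j\to\infty}E_j^{1/j}=\inf_{j\ge1}E_j^{1/j}<1.
$$

The limit exists by submultiplicativity. It is the asymptotic convergence factor of $\Sigma$ (Driscoll et al., 1998). For $\Sigma=[\lambda_2,\lambda_{\max}]$, it equals

$$
\frac{1-\sqrt{\Gamma/L}}{1+\sqrt{\Gamma/L}}.
$$

In the rest of this subsection, $\Sigma_A\subset\Sigma$. Constants may depend on $\lambda_1$, $\Sigma$, $\rho'$ and the chosen rates, but not on $n$, $A$ or $x_0$. In particular, $L\le C$ and $1/\Gamma\le C$.

LEMMA 4.1 Let $\tau_1\in(\tau_\Sigma,1)$ and $\bar s>0$. There is $C_1\ge1$, depending also on $\bar s$, such that every outer iteration with $s\ge\bar s$ satisfies

$$
\frac{\|g_+\|}{c_+}\le C_1\tau_1^J\,\frac{\|g\|}c.
$$

*Proof.* Constants in this proof may depend on $\bar s$. If $T>s/2$, then $J\le C$ by Lemma 3.6, and $\|g\|\ge T/\Delta\ge\bar s$. The claim follows from $\|g_+\|\le L$ and $c_+\ge c$.

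Suppose $T\le s/2$. We first prove

$$
\sqrt{w_i}\,u_i\ge\frac{\tau_1^{-i}}{C\|g\|}\qquad(0\le i<J).\tag{4.1}
$$

For $i=0$, the left side is $s/\|g\|$. For $i\ge1$, let $\mathcal K=\operatorname{span}\{x,r_0,\dots,r_{i-1}\}$. On $\mathcal K\cap x^\perp$, the form $H$ is positive definite and $\delta$ has maximum $t_i\le s/2$. Therefore

$$
z^\top(A-\lambda_1)z\ge\tfrac s2\|z\|^2\qquad(z\in\mathcal K).\tag{4.2}
$$

Let $q$ attain $E_{i-1}$ and take $z=q(A)g\in\mathcal K$. Then (4.2) gives $\|z\|^2\le(2L/s)E_{i-1}^2\|g\|^2$. Applying (3.5) at $\lambda_1$ to $(\lambda-\mu)q$, we obtain

$$
G:=1+\sum_{l<i}w_lu_l^2\ge\frac{\tau_1^{-2i}}{C\|g\|^2}.
$$

Since $v^\top r_l=-cu_l$, the projection $\tilde v$ of $v/c$ on $\mathcal K$ has squared norm $G$. The vector $(A-\lambda_1)\tilde v$ lies in $\mathcal K\oplus\operatorname{span}\{r_i\}$ and is orthogonal to $v$. Hence (4.2) gives

$$
\tfrac s2G\le(\tilde v-v/c)^\top(A-\lambda_1)\tilde v\le\sqrt{w_i}\,u_i\,L\sqrt G.
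$$

This proves (4.1).

The component of $\eta$ along $r_i$ has length $\sqrt{w_i}(T-t_i)$. Since $P\ge w_iu_i(T-t_i)$, (4.1) bounds this length by $CP\tau_1^i\|g\|$.

If $J\ge2$, the residual $r$ is orthogonal to $x,r_0,\dots,r_{J-2}$. In the identity $\|r\|^2=r^\top(A-\mu)(x+\eta)$, only the components of $\eta$ along $r_{J-2}$ and $r_{J-1}$ therefore contribute. If $J=1$, use $\|r\|\le\|g\|+L\|\eta\|$. In both cases,

$$
\|r\|\le CP\tau_1^J\|g\|.
$$

Similarly, (3.10), (4.1) and $u_{J-1}\le sP$ give

$$
T\le w_{J-1}^{-1/2}\le CP\tau_1^J\|g\|.
$$

The Rayleigh quotient is the shift that minimizes the residual. Thus (2.4) and (3.6) give $\|g_+\|/c_+\le(\|r\|+T)/(Pc)$, which completes the proof. □

Each outer iteration thus loses only a constant factor against the rate $\tau_1$. The Lyapunov function shows that there are too few outer iterations for these losses to change the convergence factor.

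THEOREM 4.1 (OPTIMAL CONVERGENCE FACTOR) Let $\Sigma\subset(\lambda_1,\infty)$ be nonempty and compact, $\tau\in(\tau_\Sigma,1)$ and $\rho'\in[4/5,1)$. There is a constant $C$, depending only on $\lambda_1,\Sigma,\tau,\rho'$, with the following property. For every symmetric $A$ with smallest eigenvalue $\lambda_1$ and $\Sigma_A\subset\Sigma$, and every start with $c_0>0$, all iterates of Algorithm 2.1 with the slope test satisfy

$$
\sin\varphi_k\le C\,\tau^{N_k}\tan\varphi_0.
$$

*Proof.* Choose $\tau_\Sigma<\tau_2<\tau_1<\tau$, and define $b\in(0,1)$ by $\tau_1^b=\tau$. Put $\Gamma_\Sigma=\min\Sigma-\lambda_1$. Choose $0<\bar s\le\Delta^4\Gamma_\Sigma/81$ with $1-\bar s/\Gamma_\Sigma\ge\tau_2/\tau_1$.

*Local phase.* Suppose $0<s\le\bar s$. Let $\chi$ attain $E_{J-1}$, with zeros as in Lemma 3.4(i). Then $\chi(\mu)\ge(\tau_2/\tau_1)^J$. Since $E_{J-1}\le C\tau_2^J$, (3.15) gives $s\le C\tau_1^{2J}$. By (3.14),

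$$
s_+\le Cs^{1-b}s^b\,s\le C\bar s^{\,1-b}\tau^{2J}s,
$$

where $C$ does not depend on $\bar s$. Decrease $\bar s$ so that $C\bar s^{\,1-b}\le1$, and fix it. Let $K$ be the first index with $s_K\le\bar s$. By (3.1),

$$
\sin\varphi_k\le C\tau^{N_k-N_K}\sin\varphi_K\qquad(k\ge K).\tag{4.3}
$$

This proves the theorem if $K=0$.

*Global phase.* Suppose $K\ge1$. At every iterate, $\sin\varphi\le2\|g\|/(\Gamma c)$. This follows from $\|g\|\ge sc$ when $s\ge\Gamma/2$, and from $\|g\|\ge(\Gamma-s)\sin\varphi$ otherwise. Lemma 4.1 therefore gives

$$
\sin\varphi_k\le C\,C_1^K\,\tau_1^{N_k}/c_0\qquad(k\le K).
$$

Choose $\Omega\ge2$ with $C_1\le\Omega^{(1/b-1)/7}$. Theorem 3.2 gives $\Omega^{K-1}\le2(L/\bar s)^ac_0^{-7}$, so $C_1^K\le Cc_0^{1-1/b}$. Hence $\sin\varphi_k\le C\tau_1^{N_k}c_0^{-1/b}$, and

$$
\sin\varphi_k\le(\sin\varphi_k)^b\le C\tau^{N_k}/c_0\qquad(k\le K).
$$

Since $s_0>\bar s$, (3.1) gives $1/c_0\le C\tan\varphi_0$. Together with (4.3), this proves the theorem. □

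REMARK 4.1 No Krylov method admits such a bound with a factor below $\tau_\Sigma$. For each $N$, there is a finitely supported probability measure on $\Sigma$ under which every $q$ of degree at most $N$ with $q(\lambda_1)=1$ has $L^2$ norm at least $E_N$ (Greenbaum, 1979). Give the unwanted part of $x_0$ this spectral measure, with $\varphi_0=\pi/4$. Then every nonzero $p(A)x_0$ with $\deg p\le N$ has $\tan\varphi\ge E_N\ge\tau_\Sigma^N$.

### 4.2 *The Worst Case of the Residual Test*

We return to the published test (2.2). It is not scale invariant for $\theta>0$, so we normalize the spectral width. In this subsection, constants depend only on $\rho',\kappa,\theta$.

THEOREM 4.2 (COMPLEXITY WITH THE RESIDUAL TEST) Consider Algorithm 2.1 with the test (2.2), for any $\rho',\kappa\in(0,1)$ and $\theta\ge0$.

(i) Suppose $L\le1$, $\Gamma\ge\gamma>0$, $c_0>0$ and $\varepsilon\in(0,1)$. Put $\Lambda=\log(2/(\gamma\varepsilon c_0))$. The algorithm reaches $\sin\varphi_k\le\varepsilon$ within

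$$
C\big(\gamma^{-2(1+\theta)/3}+\gamma^{-1/2}\Lambda^3\big)
$$

products.

(ii) For every sufficiently small $\gamma>0$, there are a tridiagonal $A$ with $L\le1$ and $\Gamma\ge\gamma$, and a start with $1/C\le\tan\varphi_0\le C$, for which the first outer iteration alone uses at least $\gamma^{-2(1+\theta)/3}/C$ products.

*Proof of (i).* By (3.1), it suffices to count iterations that start with $s>\gamma\varepsilon^2$. Call an iteration *large* if $T>s/2$. A large iteration multiplies $s$ by at most $1-\rho'/2$, so there are at most $C\Lambda$ of them.

By (3.6), a large iteration has $c_+\ge\sqrt{\rho'}\,c$, and every other iteration has $c_+\ge c\sqrt{1+\|\eta\|^2}$. Since $c\le1$, at most $C\Lambda$ iterations have

$$
\|\eta\|^2\ge\min\{\Delta^2,(1-\kappa)/2\}.\tag{4.4}
$$

It also follows that $1/c$, $P$ and $1/\|g\|$ are at most $\exp(C\Lambda)$ throughout.

An iteration that violates (4.4) ends by the residual test. Using the shift $\mu-T$ in (2.4), together with $T\le\|g\|\|\eta\|$, we find

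$$
\|g_+\|\le\|r+T\eta\|\le(\kappa+\|\eta\|^2)\|g\|\le\tfrac{1+\kappa}2\|g\|.
$$

At most $C\Lambda$ such iterations can be consecutive. There are therefore at most $C\Lambda^2$ outer iterations.

Let $\mathrm{tol}$ be the right side of (2.2). Then $\|r_i\|>\mathrm{tol}\ge\exp(-C\Lambda)$ for $i<J$. We bound $J$ in three cases.

*Case 1: $s\le\gamma/4$.* Here $\gamma/2\preceq H\preceq1$. The standard Chebyshev bound for CG gives $J\le C\gamma^{-1/2}\Lambda$.

*Case 2: $s>\gamma/4$ and $T\le s/2$.* Apply Lemma 3.3 to a power of a polynomial attaining $D(s)$:

$$
4^{\lfloor J/D(s)\rfloor}\le1+4s^2WP^8\le J\exp(C\Lambda).
$$

Since $D(s)\le C\gamma^{-1/2}$, this again gives $J\le C\gamma^{-1/2}\Lambda$.

*Case 3: $s>\gamma/4$ and $T>s/2$.* Here $\|g\|\ge s/(2\Delta)$, so $\mathrm{tol}\ge s^{1+\theta}/C$. Put $l=\lfloor(J-1)/2\rfloor$ and $y_i=t_{J-1}-t_i$, and suppose $l\ge1$. Lemma 3.1 gives $\ell_i\ge\|r_i\|^2>\mathrm{tol}^2$ for $i<J-1$. Hence

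$$
\sum_{i<l}\frac{y_i^2}{\ell_i}\le\|\eta^{J-1}\|^2\le\Delta^2,\qquad
\sum_{i<l}\frac{\ell_i}{y_i^2}\le\sum_{i<l}\Big(\frac1{y_{i+1}}-\frac1{y_i}\Big)\le\frac1{l\,\mathrm{tol}^2}.
$$

Cauchy–Schwarz gives $l^3\le\Delta^2/\mathrm{tol}^2$. Thus $J\le Cs^{-2(1+\theta)/3}$, which also holds if $l=0$. The values of $s$ at large iterations decrease geometrically, so this case costs at most $C\gamma^{-2(1+\theta)/3}$ in total.

Adding the three cases proves (i).

*Proof of (ii).* Put

$$
b=\tfrac12\min\{\Delta,1\},\qquad \beta=\frac{2\gamma}b,\qquad \omega=\min\{1,2(2\beta)^\theta\},\qquad M=\Big\lfloor\Big(\frac\Delta{32\omega\beta}\Big)^{2/3}\Big\rfloor.
$$

In coordinates $(z_*,z_0,\dots,z_M)$, with $z_{M+1}=0$, define

$$
z^\top Az=2\beta z_*z_0+\frac\beta b(z_0-\omega z_1)^2+\frac18\sum_{i=1}^M(z_i-z_{i+1})^2.
$$

Start at $x_0=e_*$. Then $\mu=0$, $g=\beta e_0$, and $H$ is positive definite. For small $\gamma$, we have $L\le1$.

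Interlacing gives $\lambda_2>0$. The trial vector $e_*-be_0$ gives $s\ge b\beta/(1+b^2)\ge\gamma$. Hence $\Gamma\ge\gamma$.

The eigenvalue equation for $y=v/c_0-x_0$ reads $(H+s)y=-g$ and $g^\top y=-s$. Thus $\tan\varphi_0=\|y\|$ lies between $s/\beta$ and $\beta/s$, and so between $b/2$ and $2/b$.

For $1\le j\le M$, consider the vector in $x_0^\perp$ with coordinates

$$
z_i=-8\omega\beta(j-i)_+\quad(i\ge1),\qquad z_0=\omega z_1-b.
$$

It belongs to the $j$th Krylov space $\operatorname{span}\{e_0,\dots,e_{j-1}\}$. Direct substitution gives $g+Hz=\omega\beta e_j$, which is orthogonal to that space. The vector is therefore the CG iterate $\eta^j$, and

$$
\|\eta^j\|\le b+16\omega\beta j^{3/2}\le\Delta,\qquad \frac{\|r_j\|}{\|g\|}=\omega>\min\{\kappa,(2\beta)^\theta\}.
$$

The inner loop thus takes at least $M\ge\gamma^{-2(1+\theta)/3}/C$ full steps. □

On the same matrices and starts, the slope test with $\rho'\in[4/5,1)$ needs only $O(\gamma^{-1/2}\log(2/\varepsilon))$ products, by Theorem 3.4.

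## 5. Concluding remarks

For the unpreconditioned computation of one extreme eigenvector, the implicit trust region supplies an inner stopping rule with the worst-case efficiency of unrestarted Lanczos. The guarantee holds from every start not orthogonal to the target, including starts arbitrarily close to a saddle point. The example in Theorem 4.2 shows what the residual test misses: the CG residual can remain constant for many steps while the slope along the search direction decays.

The results transfer to a definite pencil $(A,B)$ by working with $B^{-1}A$ in the $B$ inner product, at the cost of one solve with $B$ per product. They do not cover the inverse-free treatment of pencils in Baker et al. (2008), general preconditioners, or the block method. In those settings the step need not be a scalar polynomial in one self-adjoint operator, and Lemma 3.2 would need a replacement. Rounding errors have not been analyzed. The constants have not been optimized, and the constant in Theorem 4.1 may be large when $\tau$ is close to $\tau_\Sigma$.
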